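# Rejection Sampling Needs Only the Order of the Weights: PAC Off-Policy Prediction with an Unknown Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Li and Wu (2025) obtain probably approximately correct (PAC) off-policy prediction intervals by rejection sampling, which uses the numerical values of the policy ratio. When the ratio is estimated, their coverage guarantee is weakened by the estimation error. We ask what can be done when only the *order* of the ratios is known, and show that the order suffices. A matching rule without acceptance probabilities selects logged rounds that form part of an exactly i.i.d. sample from the target distribution. The number of missing points is observed, has a geometric tail, and is the smallest possible. The resulting intervals are PAC at every sample size with no error term, and their coverage is asymptotically as tight as that of rejection sampling with the true behavior policy. The method extends to non-monotone ratios of variation $o(\sqrt n)$, and the order $\sqrt n$ cannot be improved.

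## 1 Introduction

Before a treatment rule or a recommender is deployed, one would like to predict the rewards it will produce. The available data were usually logged under another policy, and the action probabilities of that policy are often lost. Qualitative information about them is easier to obtain. Sicker patients were more likely to be treated, or doses were scattered around a guideline more widely than the new rule would scatter them.

Wan, Li and Wu (2025) construct prediction intervals for contextual bandits whose coverage, given the logged data, is at least $1-\epsilon$ with probability at least $1-\delta$. Their algorithm, PACOPP, keeps each round with probability $w/B$, where $w$ is the policy ratio and $B$ its supremum. This rejection sampling (RS) step turns $n$ logged rounds into about $n/B$ exact draws from the target distribution.

With an estimated ratio $\hat w$, their guaranteed miscoverage becomes $\epsilon+\Delta_w$, where $\Delta_w=\mathbb E|\hat w-w|$. This error is not observed. In a parametric model it is already as large as the $n^{-1/2}$ margin that buys the confidence level. For a monotone density, the minimax $L_1$ error is of order $n^{-1/3}$ (Birgé, 1987). The other finite-sample guarantees we know for unknown nonparametric weights also pay for estimating them, through an error term or through confidence bands (see Section 5).

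We ask whether the RS step needs the values of $w$ at all. Suppose that, of any two rounds, we can only say which has the larger ratio. Our contributions are the following.

(i) Methodologically, we replace RS by one pass through a sorted list. We simulate $m$ target actions, sort them together with the logged rounds, and match them to logged rounds as opening brackets are matched to closing ones.

(ii) Theoretically, we prove that the matched rounds can be completed to an exactly i.i.d. target sample of size $m$, and that no rule with the same inputs and guarantee can retain more rounds. This removes $\Delta_w$ from the PAC guarantee. We can also attain the sample size $n/B$ of oracle RS to first order without knowing $B$. Finally, we determine the order of non-monotonicity that can be tolerated.

Section 2 sets up the problem, and Section 3 presents the algorithm and its guarantees. Section 4 gives examples, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the Appendix.

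## 2 Problem Formulation

A round $Z=(S,A,R)$ consists of a context, an action and a reward. Let $P$ be its law under the behavior policy $\pi_b$, and $Q$ its law under the known target policy $\pi_e$. Assume $Q\ll P$, and write
$$w=\frac{dQ}{dP}=\frac{\pi_e(a\mid s)}{\pi_b(a\mid s)},\qquad B=\operatorname{ess\,sup}w\in[1,\infty].$$

A score $\tau(s,r)$ is fitted on a training fold $\mathcal D_1$ and then treated as fixed. An example is $\max\{\hat q_{\rm lo}(s)-r,\ r-\hat q_{\rm up}(s)\}$ (Romano et al., 2019). A threshold $t$ gives the prediction set $\{r:\tau(s,r)\le t\}$, with miscoverage $L(t)=Q(\tau>t)$. The calibration fold $\mathcal D_2$ consists of $n$ independent draws from $P$.

**Definition 1.** A random threshold $\hat\tau$ is *$(\epsilon,\delta)$-PAC* if $\mathbb P[L(\hat\tau)\le\epsilon]\ge1-\delta$.

For a list $T$ of $m$ numbers, let $T_{[r]}$ be its $r$-th largest entry, with $T_{[r]}=+\infty$ for $r\le0$ and $T_{[r]}=-\infty$ for $r>m$. Put
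$$k(m,\epsilon,\delta)=\max\{k\ge-1:\mathbb P[\mathrm{Bin}(m,\epsilon)\le k]\le\delta\}.$$
We use two standard facts (Vovk, 2013; Park et al., 2020). If $T^*$ lists the scores of $m$ independent draws from $Q$, then
$$T^*_{[k(m,\epsilon,\delta)+1]}\ \text{ is }(\epsilon,\delta)\text{-PAC}.\tag{1}$$
If the score is also atomless under $Q$, then
$$\mathbb P[L(T^*_{[r]})\le x]=\mathbb P[\mathrm{Bin}(m,x)\ge r],\qquad 0<x<1.\tag{2}$$

With known $\pi_b$, PACOPP applies (1) to a sample of size $\mathrm{Bin}(n,1/B)$. For atomless scores it therefore satisfies
$$\sqrt{\frac{m}{\epsilon(1-\epsilon)}}\,\big(L(\hat\tau)-\epsilon\big)\ \Rightarrow\ \mathcal N(-z_\delta,1)\tag{3}$$
with $m=n/B$, where $z_\delta=\Phi^{-1}(1-\delta)$. This is our benchmark. We aim to reach it under the following assumption.

**Assumption 1 (known order).** We have $w=g(\phi(S,A))$, where the real-valued *index* $\phi$ is known and $g$ is an unknown nondecreasing function.

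No smoothness or bound is imposed on $g$, and the reward law is arbitrary.

Our algorithm also uses *probes*. A probe is a value $\phi(S',A')$, where $S'$ is a fresh context and $A'\sim\pi_e(\cdot\mid S')$ is simulated. No action is executed and no reward is needed. If the law of $\phi(s,A')$ does not depend on $s$, no context is needed either. If contexts must be taken from the log, each probe uses up one round, and the yield $1/B$ below becomes $1/(B+1)$.

## 3 Order-Based Algorithms

We first describe the sampler, then calibration with a known order, and then calibration with an imperfect order.

### 3.1 Matching Procedure

**Algorithm 1 (bracket matching).** The input is $n$ logged rounds and $m$ probes.

1. Sort all $n+m$ items by increasing index, breaking ties at random. Set a counter to $0$.
2. Scan the list. At a probe, add $1$ to the counter. At a logged round, if the counter is positive, retain the round and subtract $1$.
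3. Return the retained rounds and the final value $b$ of the counter.

For example, write p for a probe and l for a logged round. On the list "l p p l l l p l p", the algorithm retains positions 4, 5 and 8 and returns $b=1$. In general it retains $m-b$ rounds.

**Theorem 1.** *Under Assumption 1, for all $n$ and $m$, there are $Z_1^*,\dots,Z_m^*\overset{iid}\sim Q$ on an extension of the probability space such that the retained rounds are $m-b$ of these $m$ points.*

The retained rounds need not be independent, and the $b$ missing points are not available to us. Knowing how many are missing is enough for calibration. The next result shows that they are few.

**Proposition 1.**

*(a) Let $\rho=mB/n$. Then $\mathbb P[b\ge j]\le\rho^j$ for every integer $j\ge1$, whether or not $g$ is monotone.*

*(b) Consider any randomized rule that sees only the logged rounds and the $m$ probes, and retains some of the rounds. Suppose that, for every pair $(P,Q)$ with $dQ/dP$ a nondecreasing function of $\phi$, its output can be completed to $m$ independent draws from $Q$. Then, for every such pair with $\phi$ atomless, it retains at most $m-b$ rounds almost surely.*

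Thus for $\rho<1$ we have $\mathbb Eb\le\rho/(1-\rho)$, whatever the sample size.

Knowing $w$ would not move the critical size $m=n/B$. Counting points in $\{w>n/m\}$ shows that any selection from the log misses at least $m\,\mathbb E_P(w-n/m)_+$ points of an exact sample on average.

### 3.2 Prediction with a Known Order

**Algorithm 2.** Run Algorithm 1 on $\mathcal D_2$. Let $T$ be the list of the $m-b$ retained scores together with $b$ copies of $+\infty$. Output $\hat\tau=T_{[k+1]}$, where $k=k(m,\epsilon,\delta)$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) The output of Algorithm 2 is $(\epsilon,\delta)$-PAC for all $n$ and $m$, even when $B=\infty$.*

*(b) Suppose the score is atomless under $Q$ and $\rho=mB/n<1$. For all $x\in(0,1)$ and integers $j\ge0$,*
$$\mathbb P[\mathrm{Bin}(m,x)>k]\ \le\ \mathbb P[L(\hat\tau)\le x]\ \le\ \mathbb P[\mathrm{Bin}(m,x)>k-j]+\rho^{j+1}.$$
*In particular, for $m\ge2$,*
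$$1-\delta\ \le\ \mathbb P[L(\hat\tau)\le\epsilon]\ \le\ 1-\delta+\frac{2+\frac{\log m}{2(1-\rho)}}{\sqrt{m\epsilon(1-\epsilon)}}.$$

These bounds correspond to Theorems 1–3 of Wan, Li and Wu, which assume that $\pi_b$ is known.

Validity does not depend on the choice of $m$, but tightness does. The training fold can make this choice. Suppose both folds have $n$ rounds. Draw $n$ pilot probes, and let $b_1(r)$ be the final counter when the first $r$ of them are matched against $\mathcal D_1$. Set
$$\hat m=\max\{r\le n:b_1(r)\le n^{1/3}\},\qquad m=1\vee\lfloor(1-4n^{-1/4})\hat m\rfloor,\tag{4}$$
and run Algorithm 2 with $m$ fresh probes. The constants in (4) are chosen for a short proof and have not been tuned.

**Theorem 3.** *Under Assumption 1, Algorithm 2 with the choice (4) is $(\epsilon,\delta)$-PAC for every $n$. If $B<\infty$ and the score is atomless under $Q$, then*
$$\mathbb P\big[m\ge(1-6n^{-1/4})\,n/B-2\big]\to1,$$
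*and (3) holds. Both limits are uniform over models in which $B$ is at most a fixed constant.*

So an algorithm given neither $w$ nor $B$ matches oracle RS to first order, including the constant.

### 3.3 Prediction with an Imperfect Order

Now let $w=g(\phi)$ with $g$ not necessarily monotone. Its *downward variation* is
$$V(g)=\sup_{t_0<\dots<t_l}\ \sum_{i=1}^{l}\big(g(t_{i-1})-g(t_i)\big)_+.$$
In this subsection $B$ may be any known upper bound on $w$. A unimodal or U-shaped $g$ with values in $[0,B]$ has $V(g)\le B$, wherever its turning point lies.

**Theorem 4.** *Suppose $w\le B$, $V(g)\le V$ and $\rho=mB/n<1$. Put*
$$\nu=\frac{mV}{n(1-\sqrt\rho)^4}.$$

*(a) There is an i.i.d. sample of size $m$ from $Q$ that contains all but at most $J$ of the retained rounds, where $\mathbb EJ\le\nu$.*

*(b) Let $j\ge0$ be an integer with $\nu/(j+1)<\delta$. Algorithm 2 is $(\epsilon,\delta)$-PAC when $k$ is replaced by $k\big(m,\epsilon,\delta-\frac{\nu}{j+1}\big)-j$.*

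*(c) If $B$ is fixed, $V=o(\sqrt n)$ and the score is atomless under $Q$, then $m\sim n/B$ and $j$ can be chosen so that the threshold in (b) satisfies (3).*

No method can tolerate variation of larger order.

**Theorem 5.** *Take a single context, actions in $[0,1]$, a uniform target policy, index $\phi=a$ and score $\tau=r$. Fix $B>1$ and let $V_n/\sqrt n\to\infty$. Let $\mathcal M_n$ be the class of models with atomless rewards, $w\le B$ and $V(w)\le V_n$. There is a sequence $A_n\to\infty$ such that any thresholds that are $(\epsilon,\delta)$-PAC throughout $\mathcal M_n$ satisfy*
$$\liminf_{n\to\infty}\ \sup_{\mathcal M_n}\ \mathbb P\big[L(\hat\tau)\le\epsilon-A_n/\sqrt n\big]\ \ge\ 1-\delta.$$

Finally, $w$ may fail to be a function of the index. This is typical when $\phi$ is itself an estimate fitted on $\mathcal D_1$.

**Corollary 1.** *For an arbitrary index, define $g$ by $g(\phi)=\mathbb E_P[w\mid\phi]$. If $g$ meets the hypotheses of Theorem 2(a) or Theorem 4(b), the corresponding threshold satisfies $\mathbb P[L(\hat\tau)\le\epsilon+\Delta_\phi]\ge1-\delta$, where*
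$$\Delta_\phi=\tfrac12\,\mathbb E_P|w-g(\phi)|\ \le\ \inf_h\mathbb E_P|w-h(\phi)|.$$

For $\phi=\hat w$ this gives $\Delta_\phi\le\Delta_w$. Only the error left after the best transformation of $\hat w$ is charged. If $\phi$ takes $K$ values and $w\le B$, the variation condition holds automatically with $V=KB$.

## 4 Examples

The following examples are analytic; we report no simulations.

**(1) Exploration of unknown size.** The experiment of Wan, Li and Wu has $\pi_e=\mathcal N(s/4,1)$ and $\pi_b=\mathcal N(s/4,4)$. Suppose we know only that $\pi_b$ is a mixture of laws $\mathcal N(s/4,\sigma^2)$, with an arbitrary mixing distribution $H$ on $[1,\infty)$. With $x=a-s/4$,
$$1/w=\int\sigma^{-1}e^{x^2(1-\sigma^{-2})/2}\,H(d\sigma)$$
is nondecreasing in $|x|$. Hence Assumption 1 holds with $\phi=-|x|$, and the probes need no contexts. In their design $B=2$ and $n=1000$, so oracle RS retains 500 rounds on average. With $m=450$, Proposition 1 guarantees that Algorithm 1 retains at least 441 on average.

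**(2) An unknown exploration rate.** Let $\pi_b=(1-\lambda)\pi_e+\lambda\pi_0$, with $\pi_0$ known and $\lambda\in(0,1)$ unknown. Then Assumption 1 holds with $\phi=\pi_e/(\pi_e+\pi_0)$.

**(3) Distorted propensities.** Suppose $\pi_b(a\mid s)$ is an unknown nonincreasing function of a recorded quantity $\phi(s,a)$, and $\pi_e\le c$. Mark each logged round with probability $\pi_e/c$, mark every probe, and place unmarked rounds at the bottom of the order. The likelihood ratio is then $c/\pi_b$ on marked points and $0$ on the others, so it is monotone. Our proofs use only the pair $(P,Q)$ and apply unchanged. For a deterministic target policy on discrete actions, $c=1$ and the marking does not increase $B$.

**(4) Unimodal dosing noise.** Let $\pi_b(a\mid s)=f(a-\mu(s))$, where $\mu$ is known and $f$ is any unimodal density, with unknown mode. Let $\pi_e$ be uniform on $\mu(s)+[\alpha,\beta]$, and suppose $w\le B$. Take $\phi=a-\mu(s)$ when this lies in $[\alpha,\beta]$, and $\phi=\alpha-1$ otherwise. Then $V(g)\le B$, so Theorem 4 applies with $\nu\le\rho/(1-\sqrt\rho)^4$, independently of $n$.

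## 5 Related Work

**Conformal prediction.** Weighted conformal prediction (Tibshirani et al., 2019) was brought to bandits by Taufiq et al. (2022) and Zhang et al. (2023). Park et al. (2022) introduced RS for PAC sets and handled unknown weights through confidence intervals. Lei and Candès (2021), Wan, Li and Wu (2025), Wang and Goel (2026) and Pournaderi (2026a) give finite-sample bounds that depend on the accuracy of estimated weights. Qiu et al. (2023) and Pournaderi (2026b) account for weight estimation asymptotically.

Qiu et al. also show that informative finite-sample guarantees are impossible when the shift is unrestricted, so some structure is necessary. Theorem 2 shows that a known order is sufficient. With known weights, weighted methods can be more efficient than RS (Pournaderi, 2026a,b). Our benchmark is oracle RS, and we do not claim semiparametric efficiency.

**Order constraints and matching.** Gui et al. (2024) use isotonic constraints on a density ratio for robust risk evaluation, and van der Laan et al. (2025) calibrate inverse weights by isotonic regression. Nearest-neighbor matching estimates a density ratio implicitly, with asymptotic guarantees (Lin et al., 2023). The queue-based evaluator of Mandel et al. (2016) needs no propensities, but requires exact matches of discrete states and actions. Closest in spirit is the test of Hore et al. (2025), where ordered matched pairs give finite-sample validity under monotonicity. To our knowledge, none of these yields an exact target sample from a continuous index.

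**Queues and brackets.** The bracket rule is classical (Greene and Kleitman, 1976), and it is also the update of the box-ball system (Takahashi and Satsuma, 1990). For constant weights, Theorem 1 is a finite relative of the theorem of Burke (1956) that a stationary M/M/1 queue has Poisson output. That theorem suggested our algorithm. Our addition is the identity for arbitrary unequal weights in Lemma 1, which combines the bracket rule with Metropolis acceptance coins, together with its statistical consequences.

## 6 Conclusion

For PAC calibration, the order of the policy ratios can replace their values. Bracket matching produces an exact target sample up to an observed number of missing points, at the rate of oracle rejection sampling. Calibration remains valid and first-order tight when the ratio has a known variation bound of order $o(\sqrt n)$.

Two questions remain open. One is whether a partial order on the ratios suffices. The other is whether the calibration contexts can also serve as probes without losing exactness.

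## Appendix A. Proofs of the Main Results

Algorithm 1 sees only the indices of the probes. We may therefore regard the probes as complete independent draws from $Q$, with the other coordinates hidden.

Let $F$ be the distribution function of $\phi$ under $P$, and give each point an independent uniform tie-breaker $\xi$. Put
$$U=F(\phi-)+\xi\{F(\phi)-F(\phi-)\}.$$
Then $U$ is uniform under $P$, it almost surely induces the order used by the algorithm, and $\phi=F^{-1}(U)$ almost surely. Replace $g$ by $\min(g\circ F^{-1},B)$, which does not increase the downward variation. From now on, logged indices are uniform on $[0,1]$ and probe indices have density $g\le B$.

Unrolling the counter gives
$$b=\max_{u\in[0,1]}\Big(\#\{\text{probes in }[u,1]\}-\#\{\text{logged rounds in }[u,1]\}\Big).\tag{5}$$

### A.1 A reversal lemma

In this subsection $g$ is arbitrary. Sort the $N=n+m$ points, and condition on the sorted list with the distinction between probes and logged rounds erased. Let $x_i$ be the value of $w$ at position $i$, and let $\omega$ be the set of probe positions.

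The joint density of the two samples with respect to $P^{\otimes N}$ is the product of $w$ over the probes. Hence the conditional law of $\omega$ is
$$\mu(\omega)=\frac{\prod_{i\in\omega}x_i}{e_m(x_1,\dots,x_N)},\qquad|\omega|=m,\tag{6}$$
where $e_m$ is the elementary symmetric polynomial. We take $e_l=0$ if $l$ is negative or exceeds the number of variables.

An *arc* is a pair $(i,j)$ of positions with $i<j$. Call a set $M$ of arcs with distinct endpoints *closed* if, for each $(i,j)\in M$, every position strictly between $i$ and $j$ is an endpoint of an arc of $M$ nested inside $(i,j)$.

Let $M^+$ be the usual bracket matching when probes are read as opening brackets and logged rounds as closing ones. The right endpoints of $M^+$ are exactly the rounds retained by Algorithm 1. Let $M^-$ be the bracket matching with the two roles exchanged. Its right endpoints are probes. Both matchings are closed.

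For a closed $M$,
$$M\subseteq M^+\iff\text{every left endpoint of }M\text{ lies in }\omega\text{ and no right endpoint does}.\tag{7}$$
The forward implication is immediate. For the converse, induction on nesting shows that the interior of each arc of $M$ is a balanced bracket word, so the two ends of the arc are matched to each other. The same statement holds for $M^-$ with left and right exchanged.

Attach independent uniform coins $\zeta_1,\dots,\zeta_N$ to the positions. An arc with probe end $p$ and logged end $l$ *passes* if $\zeta_px_p\le x_l$. An arc of $M^\pm$ is *sound* if it passes and so does every arc of $M^\pm$ nested inside it. Let $\tilde M^\pm$ be the set of sound arcs of $M^\pm$. These sets are again closed.

**Lemma 1.** *$\tilde M^+$ and $\tilde M^-$ have the same conditional law.*

*Proof.* Fix a closed $M$, and let $x_{\setminus M}$ list the weights at the positions that are not endpoints of $M$. If $M\subseteq M^+$, then every arc of $M^+$ nested inside an arc of $M$ belongs to $M$, because $M$ is closed. Therefore $M\subseteq\tilde M^+$ exactly when $M\subseteq M^+$ and every arc of $M$ passes.

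By (6) and (7), each arc $(i,j)$ contributes the factor $x_i\,\mathbb P[\zeta_ix_i\le x_j]=\min(x_i,x_j)$, and the remaining $m-|M|$ probes may occupy any of the other positions. Thus
$$\mathbb P[M\subseteq\tilde M^+]=\frac{e_{m-|M|}(x_{\setminus M})}{e_m(x)}\prod_{(i,j)\in M}\min(x_i,x_j).$$
For $\tilde M^-$, each arc contributes $x_j\,\mathbb P[\zeta_jx_j\le x_i]$, which is the same number.

Finally,
$$\mathbb P[M\subseteq\tilde M^\pm]=\sum_{\text{closed }M'\supseteq M}\mathbb P[\tilde M^\pm=M'].$$
Downward induction on $|M|$ now shows that the two laws agree. ∎

Let $J=|M^+\setminus\tilde M^+|$ be the number of unsound arcs.

**Lemma 2.** *There is an i.i.d. sample of size $m$ from $Q$ that contains the $m-b-J$ retained rounds at the right endpoints of $\tilde M^+$. Its scores $T^*$ and the list $T$ of Algorithm 2 satisfy, for every integer $r$,*
$$T^*_{[r+J]}\le T_{[r]}\le T^*_{[r-b-J]}.\tag{8}$$

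*Proof.* Given the sorted list and the value $M$ of $\tilde M^+$, draw $\omega^*$ from the conditional law of $\omega$ given the list and the event $\{\tilde M^-=M\}$. By Lemma 1 this is almost surely well defined, and the law of $\omega^*$ given the list is $\mu$.

Hence the pair (list, $\omega^*$) has the same law as the pair (list, $\omega$). The points at positions $\omega^*$, taken in uniformly random order, are therefore i.i.d. from $Q$. On the event $\{\tilde M^-=M\}$, every right endpoint of $M$ belongs to $\omega$. So $\omega^*$ contains the right endpoints of $\tilde M^+$.

It follows that $T$ arises from $T^*$ by raising $b$ entries to $+\infty$ and changing at most $J$ others. This gives (8). ∎

We record one consequence for atomless scores. By (2) and the central limit theorem, $T^*_{[r]}$ satisfies (3) whenever
$$r=m\epsilon-z_\delta\sqrt{m\epsilon(1-\epsilon)}+o(\sqrt m).\tag{9}$$
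The rank $k(m,\epsilon,\delta_m)+1$ has this form if $\delta_m\to\delta$. By (8), $T_{[r]}$ also satisfies (3) whenever (9) holds and $b+J=o_{\mathbb P}(\sqrt m)$.

### A.2 Proof of Theorem 1

Under Assumption 1, $x_1\le\dots\le x_N$. Every arc of $M^+$ has its probe at the left end, so every such arc passes. Thus $J=0$, and Lemma 2 gives the claim. ∎

### A.3 Proof of Proposition 1

(a) Assume $B<\infty$ and $j\le m$, since otherwise there is nothing to prove. A probe index has density at most $B$, so it is stochastically smaller than a uniform variable on $[1-1/B,1]$. By (5), moving probes upward cannot decrease $b$. It therefore suffices to treat this uniform case.

Let $n_1\sim\mathrm{Bin}(n,1/B)$ count the logged rounds in $[1-1/B,1]$. Read from the top, the points in this interval form a uniformly random path with $m$ up-steps and $n_1$ down-steps, and $b$ is its maximum. We have
$$\mathbb P[b\ge j\mid n_1]\le\prod_{i=1}^j\frac{m-j+i}{n_1+i}\le m^j\,\frac{n_1!}{(n_1+j)!}.$$
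Indeed, if $m-n_1\le j$, the first relation is an equality by the reflection principle. Otherwise the product exceeds $1$. To finish, note that
$$\mathbb E\frac{n_1!}{(n_1+j)!}=\frac{B^j\,n!}{(n+j)!}\,\mathbb P[\mathrm{Bin}(n+j,1/B)\ge j]\le(B/n)^j.$$

(b) We use the original index $\phi$. Fix $(P,Q)$ and a rational $t$, and let $l$ be the number of probes below $t$. We claim that the rule almost surely retains at most $l$ rounds below $t$. This is immediate if $Q(\phi<t)$ is $0$ or $1$. Otherwise put
$$Q_\theta=\theta\,Q(\cdot\mid\phi<t)+(1-\theta)\,Q(\cdot\mid\phi\ge t),\qquad0<\theta\le Q(\phi<t).$$
Each $dQ_\theta/dP$ is nondecreasing in $\phi$, and the family includes $Q$. Given $l$, the law of the inputs does not depend on $\theta$.

Suppose that, given some value of $l$, the rule retains more than $l$ rounds below $t$ with probability $p>0$. Its output is part of an exact sample from $Q_\theta$, so
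$$p\binom ml\theta^l(1-\theta)^{m-l}\le\mathbb P[\mathrm{Bin}(m,\theta)>l]=O(\theta^{l+1}).$$
This fails as $\theta\to0$, which proves the claim.

The rule thus retains at most
$$m-\#\{\text{probes}\ge t\}+\#\{\text{logged rounds}\ge t\}$$
rounds. By (5), the minimum of this quantity over rational $t$ is $m-b$. ∎

### A.4 Proof of Theorem 2

Since $J=0$, (8) gives
$$T^*_{[k+1]}\le\hat\tau\le T^*_{[k+1-b]}.$$
The function $L$ is nonincreasing, so (1) proves (a), and (2) proves the lower bound in (b). On $\{b\le j\}$ we have $L(\hat\tau)\ge L(T^*_{[k+1-j]})$. The upper bound now follows from (2) and Proposition 1(a).

For the last display, the definition of $k$ gives $\mathbb P[\mathrm{Bin}(m,\epsilon)>k+1]<1-\delta$. Each atom of $\mathrm{Bin}(m,\epsilon)$ has mass at most $\{m\epsilon(1-\epsilon)\}^{-1/2}$. Hence
$$\mathbb P[L(\hat\tau)\le\epsilon]\le1-\delta+\frac{j+1}{\sqrt{m\epsilon(1-\epsilon)}}+\rho^{j+1}.$$
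Take $j+1=\lceil\log m/(2(1-\rho))\rceil$, for which $\rho^{j+1}\le m^{-1/2}$. ∎

### A.5 Proof of Theorem 3

Given $\mathcal D_1$ and the pilot probes, the score and $m$ are fixed. Theorem 2(a) therefore gives validity.

Put $\eta=n^{-1/4}$ and $y=Cn^{1/4}\log n$, where $C$ is a large absolute constant. Consider the four i.i.d. sequences formed by the two folds and the two sets of probes. With probability tending to $1$, uniformly over models, the following holds for each sequence, every $r\le n$ and every $u$:

> the number of the first $r$ terms in $[u,1]$ differs from its mean $r\pi$ by at most $\eta r\pi+y$, where $\pi$ is the probability of $[u,1]$.

To see this, apply Bernstein's inequality and a union bound over $r$ and $\pi\in\{0,1/n,\dots,1\}$. Then use $2\sqrt{ab}\le\eta a+b/\eta$, and monotonicity between grid points. We work on this event with $n$ large, and write $P_u$ and $Q_u$ for the two probabilities of $[u,1]$.

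Let $r=\lfloor(1-2\eta)n/B\rfloor$. Since $Q_u\le BP_u$, we have $(1+\eta)rQ_u\le(1-\eta)nP_u$. By (5), $b_1(r)\le2y\le n^{1/3}$. Thus $\hat m\ge r$, which gives the lower bound on $m$.

Next, $b_1(\hat m)\le n^{1/3}$ implies, for every $u$,
$$(1-\eta)\hat mQ_u\le(1+\eta)nP_u+n^{1/3}+2y.$$
Since $m\le\big(\frac{1-\eta}{1+\eta}\big)^2\hat m$, it follows that
$$(1+\eta)mQ_u\le(1-\eta)nP_u+n^{1/3}+2y.$$
Applying (5) to the calibration run gives $b\le n^{1/3}+4y=o(\sqrt m)$. Now use the consequence of Lemma 2 recorded after (9), conditionally on $\mathcal D_1$ and the pilot probes. ∎

### A.6 Proof of Theorem 4

(a) By Lemma 2, it suffices to bound $\mathbb EJ$. For a probe $p$ with index $u_p$, define its *level* $\ell_p=\zeta_pg(u_p)$. The pairs $(u_p,\ell_p)$ are independent and uniform on the region under the graph of $g$. Put
$$d_p=\inf\{t\ge0:u_p+t\le1,\ g(u_p+t)<\ell_p\},\qquad\inf\emptyset=\infty.$$
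Let $G(u)$ be the downward variation of $g$ on $[0,u\wedge1]$. This function is nondecreasing and bounded by $V$, so
$$\mathbb P[d_p<t]\le\int_0^1\{G(u+t)-G(u)\}\,du\le Vt.$$
With $c=n(1-\sqrt\rho)^2$, it follows that $\mathbb Ee^{-cd_p}\le V/c$.

Suppose the arc opened by a probe $q$ is unsound. Then it equals or encloses an arc that fails to pass, opened by a probe $p$ with $u_p\ge u_q$. The logged end of that arc lies at or beyond $u_p+d_p$. Hence $u_p+d_p\le1$, and the bracket $q$ stays open throughout
$$I=(u_q,\ u_p+d_p).$$
In particular, $I$ contains at least as many probes as logged rounds.

Condition on $u_q$, $u_p$ and $\ell_p$. The number of logged rounds in $I$ is $\mathrm{Bin}(n,|I|)$. Each probe other than $p$ and $q$ falls in $I$ independently, with probability at most $B|I|$. Apply Markov's inequality to $\theta^{\#\text{probes}-\#\text{logged rounds}}$, with $\theta=\rho^{-1/2}$. The probability that $I$ contains at least as many probes as logged rounds is then at most
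$$\theta^{\mathbf 1\{p\ne q\}}\exp\big\{|I|\,[mB(\theta-1)-n(1-1/\theta)]\big\}=\theta^{\mathbf 1\{p\ne q\}}e^{-c|I|}.$$

For $p\ne q$, the bound $g\le B$ gives
$$\mathbb E\big[e^{-c(u_p-u_q)}\mathbf 1\{u_q<u_p\}\,\big|\,u_p,\ell_p\big]\le B/c.$$
Summing over $p$ and $q$,
$$\mathbb EJ\le\frac{mV}{c}\Big(1+\frac{\theta mB}{c}\Big)=\frac{mV}{c}\cdot\frac{1-\sqrt\rho+\rho}{(1-\sqrt\rho)^2}\le\nu.$$

(b) Let $k_0=k(m,\epsilon,\delta-\nu/(j+1))$. On $\{J\le j\}$, (8) gives $\hat\tau\ge T^*_{[k_0+1]}$. By Markov's inequality, $\mathbb P[J>j]\le\nu/(j+1)$. Combine this with (1).

(c) Choose $m$ so that $\rho\to1$ slowly enough that $\nu+1/(1-\rho)=o(\sqrt n)$. Then choose $j=o(\sqrt n)$ with $\nu/(j+1)\to0$. The rank used in (b) satisfies (9). By part (a) and Proposition 1(a), $b+J=o_{\mathbb P}(\sqrt m)$. Hence (3) holds. ∎

### A.7 Proof of Theorem 5

We compare two mixtures, in the manner of Robins et al. (2009). The probes have a known law here and carry no information.

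Let $a_n\to\infty$ so slowly that $\eta=a_n/\sqrt n\to0$ and $6a_n^4\sqrt n\le V_n$. Divide $[0,1]$ into $K=\lceil a_n^3n\rceil$ equal blocks. Independently in each block, let $\sigma=1$ on the left or the right half, chosen by a fair coin, and let $\sigma=-1$ on the other half. Put $\psi(r)=\mathbf 1\{r>1-\epsilon\}-\epsilon$. For $\theta\in\{0,\eta\}$, let the logged pair $(A,R)$ have density
$$p_{\theta,\sigma}(a,r)=1+\sigma(a)\{\theta+\psi(r)/2\}\qquad\text{on }[0,1]^2.$$

The behavior density is $1+\theta\sigma$. For large $n$ we have $w\le B$, and $w$ has at most $K$ downward jumps, each of size at most $3\eta$. All these models therefore lie in $\mathcal M_n$.

Under the target policy, $R$ has density $1-\theta\psi/\{2(1-\theta^2)\}$. Hence
$$L(1-\epsilon)=\epsilon-\frac{\theta\,\epsilon(1-\epsilon)}{2(1-\theta^2)}.\tag{10}$$
For $\theta=0$ the target reward is uniform, so PAC validity requires $\mathbb P[\hat\tau\ge1-\epsilon]\ge1-\delta$ for every $\sigma$.

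Let $\bar P_\theta$ be the law of the $n$ observations averaged over $\sigma$. Their block labels have the same law under $\bar P_0$ and $\bar P_\eta$. Given the labels, different blocks are independent.

A block with one observation has the same law under both mixtures. For fixed $\sigma$, the $\chi^2$ divergence of a single observation is at most $2\eta^2$. By convexity, a block with $l\ge2$ observations therefore contributes Kullback–Leibler divergence at most $2l\eta^2$. The expected number of observations that share a block is at most $n^2/K$. Thus
$$\mathrm{KL}(\bar P_\eta\,\|\,\bar P_0)\le2\eta^2n^2/K\le2/a_n\to0.$$

By Pinsker's inequality, some model with $\theta=\eta$ has $\mathbb P[\hat\tau\ge1-\epsilon]\ge1-\delta-o(1)$. By (10), the theorem holds with $A_n=a_n\epsilon(1-\epsilon)/2$. ∎

### A.8 Proof of Corollary 1

Define $\bar Q$ by $d\bar Q/dP=g(\phi)$. The index has the same law under $\bar Q$ as under $Q$, so the probes are also probes for $\bar Q$. Applied to the pair $(P,\bar Q)$, the proofs above show that $\bar Q(\tau>\hat\tau)\le\epsilon$ with probability at least $1-\delta$. The total variation distance between $Q$ and $\bar Q$ is $\Delta_\phi$, which gives the guarantee.

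For any $h$, Jensen's inequality gives $\mathbb E_P|g(\phi)-h(\phi)|\le\mathbb E_P|w-h(\phi)|$. The triangle inequality then gives the stated bound on $\Delta_\phi$. ∎
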